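\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{On the exact rate of convergence of weak greedy algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the worst-case error of the Weak Greedy Algorithm in a Hilbert space, up to absolute constant factors, for every nonincreasing weakness sequence and every bound on the ratio of the $A_1(\cD)$-norm to the Hilbert norm. This sharpens a theorem of Spivak and Temlyakov and gives the order of their two-norm characteristic for all exponents $\alpha\in[0,1]$. We also remove the monotonicity assumption from their theorem, at the cost of a factor $e^{1/8}$.
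\end{abstract}

\section{Introduction}\label{In}

A weak greedy algorithm may choose, at its $k$th iteration, any element of the dictionary that is within a factor $t_k$ of the best one. We ask how much accuracy this freedom costs. It is known for which sequences $\{t_k\}$ the algorithm converges (see \cite{LT1}, \cite{N}). The rate of convergence is less well understood. The sharp exponent is known for $t_k\equiv1$ (see \cite{S}, \cite{KS}), but for decreasing $t_k$ the available bounds may fail to tend to zero even when the algorithm converges. We determine the rate for all nonincreasing sequences. The precise statements need some notation.

Throughout, $H$ is a real Hilbert space and $\cD$ is a dictionary, that is, a set of unit vectors with dense span. We write $A_1(\cD)$ for the closed convex hull of $\cD\cup(-\cD)$ and $\|\cdot\|_{A_1(\cD)}$ for its Minkowski functional. A weakness sequence is any sequence $\tau=\{t_k\}_{k=1}^\infty\subset[0,1]$.

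{\bf Weak Greedy Algorithm (WGA($\cD,\tau$)), \cite{T1}.} Start from $f_0:=f$. Given $f_{m-1}$, take $\varphi_m\in\cD$ with
$$
|\ip{f_{m-1}}{\varphi_m}|\ge t_m\sup_{g\in\cD}|\ip{f_{m-1}}{g}|
$$
and put $f_m:=f_{m-1}-\ip{f_{m-1}}{\varphi_m}\varphi_m$. Any admissible sequence of choices is called a realization.

Our starting point is the following result.

\begin{Theorem}[\cite{ST}]\label{TST}
If $\tau$ is nonincreasing and $0\le\alpha\le t_m/(2+t_m)$, then
\be\label{ST}
\|f_m\|\le\Big(1+\sum_{k=1}^mt_k^2\Big)^{-\alpha/2}\|f\|^{1-\alpha}\|f\|_{A_1(\cD)}^\alpha .
\ee
\end{Theorem}

{\bf The critical exponent.} For $t\in[0,1]$ let $\nu=\nu(t)$ be the unique solution in $[0,6/5]$ of
\be\label{nu}
\nu\left(\frac{2+\nu}{1+\nu}(1+\nu)^{\frac1{2+\nu}}-1\right)=t,
\qquad\text{and put}\qquad \theta(t):=\frac{\nu}{2+\nu}.
\ee
Then $\theta(t)>t/(2+t)$ for $t>0$, and $\theta(1)=0.365\ldots$. For $t=1$ equation (\ref{nu}) is due to Sil'nichenko \cite{S}. For $M\ge1$ denote
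$$
e_m(\tau,M):=\exp\left(-\frac12\sum_{k=1}^m\frac{\theta(t_k)}{k+M^2}\right).
$$
Here is the main result.

\begin{Theorem}\label{Main}
There are absolute constants $c,C>0$ such that the following holds for every nonincreasing weakness sequence $\tau$ and every $M\ge1$.

{\rm(i)} If $\|f\|_{A_1(\cD)}\le M\|f\|$, then every realization of the WGA($\cD,\tau$) satisfies
$$
\|f_m\|\le Ce_m(\tau,M)\|f\|,\qquad m=1,2,\dots.
$$

{\rm(ii)} In every infinite-dimensional $H$ there are a dictionary $\cD$, an element $f$ with $\|f\|\le1$, $\|f\|_{A_1(\cD)}\le M$, and a realization of the WGA($\cD,\tau$) such that
$$
\|f_m\|\ge c\,e_m(\tau,M),\qquad m=1,2,\dots.
$$
\end{Theorem}

Following \cite{T2} and \cite{ST}, consider
$$
\gamma_m^\tau(\alpha,H):=\sup\frac{\|f_m\|}{\|f\|^{1-\alpha}\|f\|_{A_1(\cD)}^\alpha},
$$
where the supremum is over all $\cD$, all nonzero $f\in A_1(\cD)$, and all realizations.

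\begin{Corollary}\label{Cor}
Let $\dim H=\infty$. For all nonincreasing $\tau$, all $\alpha\in[0,1]$ and all $m$ we have, with absolute constants,
$$
\gamma_m^\tau(\alpha,H)\asymp\exp\left(-\frac12\sum_{k=1}^m\frac{\min\{\alpha,\theta(t_k)\}}{k}\right).
$$
\end{Corollary}

For example, let $t_k=1/\ln(k+2)$. The numerical factor in (\ref{ST}) is then at least $e^{-1/4}$ for all $m$, while Corollary \ref{Cor} gives $\gamma_m^\tau(1,H)\asymp(\ln (m+1))^{-1/4}$.

The paper \cite{ST} asks for rates of convergence without monotonicity. We prove the following bound.

\begin{Theorem}\label{Arb}
Let $\tau$ be an arbitrary weakness sequence, $M\ge 1$, and $\|f\|_{A_1(\cD)}\le M\|f\|$. Then
$$
\|f_m\|\le e^{1/8}\|f\|\prod_{k=1}^m\left(1-\frac1{k+M^2}\right)^{\frac{t_k}{2(2+t_k)}}.
$$
\end{Theorem}

Since $\prod_{k\le m}(1-(k+M^2)^{-1})\le M^2/(1+m)$, this contains (\ref{ST}) up to the factor $e^{1/8}$.

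{\bf Novelty.} In (\ref{ST}) the exponent is dictated by the last, smallest, weakness parameter. In Theorem \ref{Main} each iteration contributes its own exponent $\theta(t_k)$, and the resulting bound is attained for each individual $\tau$. The upper bound combines the control of the $A_1(\cD)$-norm from \cite{DT} with a comparison of two distant iterations, an idea that goes back to \cite{KT} and \cite{S}. The new tool there is a functional that remains monotone when the weakness parameter drops. In the lower bound we follow the scheme of \cite{LT2}, \cite{L}, \cite{KS}: the residuals are built first, and the dictionary consists essentially of their normalized differences. Instead of constructing the residuals by a recursion in coordinates, we write down an explicit inner product whose parameter varies slowly with the scale. The proofs do not use the cited theorems.

Below, $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line.

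\section{Upper bounds on the rate of convergence of the WGA($\cD,\tau$)}\label{U}

For $\tau=\{1\}$ and $f\in A_1(\cD)$, the bound $\|f_m\|\le Cm^{-a}$ was obtained with $a=1/6$ in \cite{DT}, with $a=11/62$ in \cite{KT}, and with $a=0.182\ldots$ in \cite{S}. Bounds involving both norms of $f$ were introduced in \cite{T2}.

We first record some properties of (\ref{nu}). For $\nu\in[0,6/5]$ put
$$
\beta:=\frac1{2+\nu},\qquad \la:=(1+\nu)^\beta,\qquad \kappa:=\la-1+\la^{-1-\nu},\qquad\theta:=1-2\beta .
$$
Equation (\ref{nu}) reads $\nu\kappa=t$. The function $\la$ increases with $\nu$, and $\ln\la<1/4$. Since $x=\la$ minimizes $x-1+x^{-1-\nu}$, differentiation in $\nu$ gives
$$
\kappa'=-\la^{-1-\nu}\ln\la,\qquad(\nu\kappa)'=\la-1+\la^{-1-\nu}(1-\nu\ln\la)>0 .
$$
Thus $\kappa$ decreases from $1$ to $\kappa(6/5)=0.8609\ldots$, and $\nu\kappa$ increases from $0$ to a value above $1.03$. Hence $\nu,\beta,\la,\kappa,\theta$ are smooth functions of $t\in[0,1.03]$. On this interval $\nu$ and $\theta$ increase, $\beta$ decreases, and
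\be\label{par}
\tfrac5{16}\le\beta\le\tfrac12,\qquad \theta\le\min\{t,\tfrac38\},\qquad \kappa\theta=\beta t,\qquad(1+\kappa)(1-\beta)=\la .
\ee
From $\kappa=1-\nu^2/4+O(\nu^3)$ we also get
\be\label{small}
\theta(t)=\frac t{2+t}+\frac{t^3}8+O(t^4).
\ee

In this section we fix $m$ and assume, as we may, that $\|f\|=1$ and $f_m\ne0$. Denote
$$
a_n:=\|f_n\|^2,\quad y_n:=|\ip{f_{n-1}}{\varphi_n}|,\quad r_n:=\sup_{g\in\cD}|\ip{f_n}{g}|,\quad B_n:=M+\sum_{k=1}^ny_k .
$$
Since $\|f_j\|_{A_1(\cD)}\le B_j$, we have
\be\label{basic}
|\ip{f_n}{f_j}|\le r_nB_j,\qquad a_n=a_{n-1}-y_n^2,\qquad y_n\ge t_nr_{n-1}\ge \frac{t_na_{n-1}}{B_{n-1}}.
\ee

\begin{proof}[Proof of Theorem \ref{Arb}]
Extend $a_n$ and $B_n$ to piecewise linear functions $a(x)$, $B(x)$ on $[0,m]$, and put $Z:=B^2/a$. On $(n-1,n)$ let $p:=y_nB/a$. By (\ref{basic}),
\be\label{Z}
p\ge t_n,\qquad Z'=p(2+p),\qquad -a'/a=p^2/Z .
\ee
The function $\omega(z):=z(1+\sqrt{1+z})^{-2}$ is increasing, $\omega(z)\le z/4$, and $\omega(Z')=p/(2+p)$. Put $w(x):=Z(x)/(x+M^2)$. Then $w(0)=1$ and $w'$ has the sign of $Z'-w$. Therefore
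$$
-\frac{a'}a=\omega(Z')\frac{Z'}Z=\omega(Z')\left(\frac1{x+M^2}+\frac{w'}w\right)
\ge\frac{t_n}{2+t_n}\cdot\frac1{x+M^2}+\omega(w)\frac{w'}w .
$$
The integral of the last term over $[0,m]$ equals $\int_1^{w(m)}\omega(z)z^{-1}dz\ge-1/4$. Integrating the inequality proves the theorem.
\end{proof}

From now on $\tau$ is nonincreasing. Let $A(u)$ be the piecewise linear function on $[B_0,B_m]$ with $A(B_n)=a_n$. For $u\in(B_{n-1},B_n)$ put $y(u):=y_n$ and $t(u):=t_n$, so that $A'=-y$.

\begin{Lemma}\label{L1}
If $u\le v$ are not among the points $B_n$, then
$$
t(v)A(u)\le y(u)(v-u)+y(v)u .
$$
\end{Lemma}

\begin{proof}
Let $u\in(B_{n-1},B_n)$ and $v\in(B_{k-1},B_k)$. If $k=n$, the claim follows from $t_na_{n-1}\le y_nB_{n-1}\le y_nv$. If $k>n$, then
$$
a_n=\ip{f_{n-1}}{f_n}=\ip{f_{n-1}}{f_{k-1}}+\ip{f_{n-1}}{f_n-f_{k-1}}\le r_{k-1}u+r_{n-1}(v-B_n).
$$
Since $A(u)=a_n+y_n(B_n-u)$ and $y_n\le r_{n-1}$, we get $A(u)\le r_{k-1}u+r_{n-1}(v-u)$. Multiply by $t_k$ and use $t_k\le t_n$ and (\ref{basic}).
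\end{proof}

\begin{Lemma}\label{L2}
Let $D_n:=\ln(a_{n-1}/a_n)-\nu(t_n)\ln(B_n/B_{n-1})$. Then $\sum_{n=j+1}^mD_n\ge-C$ for $0\le j<m$.
\end{Lemma}

\begin{proof}
This is clear if $B_m\le2B_j$, so assume $B_m>2B_j$. Put $\mu:=\la\kappa=\la(\la-1)+\la^{-\nu}$. For $0<\nu\le6/5$ we have
$$
\mu-1\ge(\la-\nu)\ln\la>0,
$$
because $\la>1$, and $\la\ge2^{1/3}>6/5$ when $\nu\ge1$. Also $\mu=1$ and $d\mu/d\nu=1/2$ at $\nu=0$. By compactness there is an absolute constant $C_0>0$ such that $e^{C_0\nu}(\mu-1)$ is nondecreasing in $\nu$.

For $v\in[2B_j,B_m]$ define
$$
V_\nu(v):=\mu A(v)+\int_{v/\la}^v\big(\mu-(u/v)^\nu\big)y(u)\,du .
$$
Then $A(v)\le V_\nu(v)\le\mu A(v/\la)\le2a_j$. Writing $\mu-(u/v)^\nu=(\mu-1)+(1-(u/v)^\nu)$ and recalling that $\la$ increases, we see that $e^{C_0\nu}V_\nu(v)$ is nondecreasing in $\nu$.

Integration by parts gives
$$
V_\nu(v)=A(v)+\la(\la-1)A(v/\la)-\nu J(v),\qquad J(v):=\int_{v/\la}^v(u/v)^\nu A(u)\frac{du}u .
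$$
Hence, almost everywhere,
$$
vV_\nu'(v)=-\big[vy(v)+(\la-1)vy(v/\la)\big]-\nu\big(A(v)-\la^{-\nu}A(v/\la)-\nu J(v)\big).
$$
Let $\nu=\nu(t(v))$. By Lemma \ref{L1} with $u=v/\la$, the square bracket is at least $\la t(v)A(v/\la)=\nu\mu A(v/\la)$. This gives $vV_\nu'(v)\le-\nu V_\nu(v)$.

Thus the function $W(v):=e^{C_0\nu}V_\nu(v)$, taken with $\nu=\nu(t(v))$, satisfies $vW'\le-\nu W$ between the points $B_n$, and it can only jump down at these points. It follows that
$$
a_m\le Ca_j\exp\Big(-\int_{2B_j}^{B_m}\nu(t(v))\frac{dv}v\Big).
$$
The same integral over $[B_j,2B_j]$ is less than $1$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}, part {\rm(i)}]
Write $\theta_n:=\theta(t_n)$, and let $Z$ and $w$ be as in the proof of Theorem \ref{Arb}. Since $(1-\theta)\nu=2\theta$,
$$
(1-\theta_n)D_n=\ln\frac{a_{n-1}}{a_n}-\theta_n\ln\frac{Z(n)}{Z(n-1)} .
$$
The numbers $1-\theta_n\in[0,1]$ are nondecreasing. Summation by parts and Lemma \ref{L2} give $\sum_{n\le m}(1-\theta_n)D_n\ge-C$, that is,
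\be\label{fin}
\ln\frac1{a_m}\ge\sum_{n=1}^m\theta_n\ln\frac{n+M^2}{n-1+M^2}+\sum_{n=1}^m\theta_n\ln\frac{w(n)}{w(n-1)}-C .
\ee
By (\ref{Z}), $Z(n)\ge M^2+2nt_n$, so $w(n)\ge t_n\ge\theta_n$. With $\theta_{m+1}$ replaced by $0$, the second sum in (\ref{fin}) equals
$$
\sum_{n=1}^m(\theta_n-\theta_{n+1})\ln w(n)\ge\sum_{n=1}^m\int_{\theta_{n+1}}^{\theta_n}\ln u\,du\ge-1 .
$$
The first sum is at least $\sum_{n\le m}\theta_n/(n+M^2)$. This proves (i).
\end{proof}

\section{Lower bounds on the rate of convergence of the WGA($\cD,\tau$)}\label{Low}

The closest earlier lower bounds concern constant sequences. For $\tau=\{t\}$, an example with $\liminf m^{bt}\|f_m\|>0$, where $b$ is an absolute constant, was given in \cite{LT2}. For $t=1$, an estimate from \cite{L} was sharpened as follows.

\begin{Theorem}[\cite{KS}]\label{TKS}
For every $a>\theta(1)/2$ there are a dictionary $\cD$ and $f\in A_1(\cD)$ such that $\inf_m m^a\|f_m\|>0$ for the WGA($\cD,\{1\}$).
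\end{Theorem}

We now prove part (ii) of Theorem \ref{Main}. The construction uses a small absolute constant $\eta\in(0,0.03]$, on which we impose finitely many upper bounds. {\it The constants $C$ and $O(\cdot)$ do not depend on $\eta$.}

\subsection{A model kernel}

Let $s\in[0,1.03]$, and take $\nu,\beta,\la,\kappa,\theta$ at $t=s$. Put
$$
d_s:=\beta(2-s)=1-(1+\kappa)\theta\ge0.3,
$$
where the equality follows from (\ref{par}). Define a symmetric kernel on $(0,\infty)^2$ by
$$
K_s(u,v):=\la\beta u^{\beta-1}v^{-\beta}\quad\text{for }u\le v<(1+\nu)u,
$$
and $K_s(u,v):=0$ for $v\ge(1+\nu)u$. It is homogeneous of degree $-1$, vanishes unless $1/3<v/u<3$, and satisfies $0\le K_s(u,v)\le C/u$. Both the formula for $uK_s(u,v)$ and the endpoints of its support in $v/u$ are Lipschitz in $s$. Hence, for an interval $I$ and a measurable $\sigma:I\to[0,1.03]$,
\be\label{Lip}
\int_I|K_{\sigma(v)}(u,v)-K_s(u,v)|\,dv\le C\sup_{v\in I\cap[u/3,3u]}|\sigma(v)-s| .
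\ee
Define
$$
P_s(u,v):=d_s\mathbf 1_{u\le v}+\int_0^vK_s(u,x)\,dx,\qquad F_s(u,v):=\int_0^uP_s(x,v)\,dx,
$$
and $Q_s:=P_s-(1-\beta)F_s/u$. Integration and (\ref{par}) give the following values, where $z=v/u$:
{\small
$$
\begin{array}{c|c|c|c}
 &P_s&F_s/u&Q_s\\ \hline
z\le\frac1{1+\nu}&0&z&-(1-\beta)z\\[2pt]
\frac1{1+\nu}\le z<1&\la z^\beta-1&(1+\kappa)z^\beta-1&-\beta\\[2pt]
1\le z\le1+\nu&(1+\kappa)\beta z^{1-\beta}&(1+\kappa)z^{1-\beta}-z&(1-\beta)z-(1+\kappa)\theta z^{1-\beta}\\[2pt]
z\ge1+\nu&1&1&\beta
\end{array}
$$}
In the third row $dQ_s/dz\ge(1-\beta)d_s>0$, and $Q_s=\beta(1-s)$ at $z=1$. Consequently,
\be\label{Q}
-\beta\le Q_s\le0\quad(v<u),\qquad\beta(1-s)\le Q_s\le\beta\quad(v\ge u).
\ee

\subsection{The inner product}

Put $N:=\lceil\eta^{-10}M^2\rceil$. Iteration $k$ of the algorithm will correspond to the index $N+k$. Let $T(x):=1+\eta$ on $(0,N]$ and $T(x):=t_k$ on $(N+k-1,N+k]$. We replace $T$ by the slowly varying majorant
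$$
S(x):=\eta x^{-\eta}\int_0^xT(u)u^{\eta-1}du,\qquad \delta(x):=S(x)-T(x)\ge0 .
$$
Almost everywhere, $xS'(x)=-\eta\delta(x)$. Thus $S$ is nonincreasing, and $S\le1+\eta$. The functions $x^\eta S(x)$ and
$$
x^\eta\delta(x)=\eta\int_0^x(T(u)-T(x))u^{\eta-1}du
$$
are nondecreasing. In particular $S(x)\ge x^{-\eta}$ for $x\ge1$, and $\delta(x)\ge\eta x^{-\eta}$ for $x>N$.

For integers $j>N$ put $s_j:=S(j)$ and $\e_j:=\eta\delta(j)$. Since $\eta^2\ge j^{-1/5}$,
\be\label{eps}
j^{-1/4}\le\e_j\le\eta s_j,\qquad s_j=T(j)+\e_j/\eta .
\ee
All errors at scale $j$ will be $O(\e_j)$, and the much larger margin $\e_j/\eta$ will absorb them. Monotonicity of $x^\eta\delta(x)$ gives
\be\label{var}
0\le S(u)-s_j=\eta\int_u^j\delta(x)\frac{dx}x\le2\e_j\sqrt{j/u},\qquad0<u\le j,
\ee
and
\be\label{sum}
\sum_{j>N}\frac{\delta(j)}j\le C\int_0^\infty\delta(x)\frac{dx}x\le\frac C\eta .
\ee

Put $d(u):=d_{S(u/50)}$ and $K(u,v):=K_{S(\max\{u,v\}/50)}(u,v)$. For real $\phi,\psi\in L_2(0,\infty)$ define
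\be\label{form}
\ip\phi\psi:=\int_0^\infty d(u)\phi(u)\psi(u)\,du+\int_0^\infty\!\!\int_0^\infty K(u,v)\phi(u)\psi(v)\,du\,dv .
\ee

\begin{Lemma}\label{L3}
If $\eta$ is small enough, then (\ref{form}) is an inner product, and its norm is equivalent to the $L_2$-norm.
\end{Lemma}

\begin{proof}
Use the isometry $\Phi(x)=e^{x/2}\phi(e^x)$ onto $L_2(\mathbb R)$. The kernel becomes $e^{(x+x')/2}K(e^x,e^{x'})$. It is bounded and vanishes for $|x-x'|\ge0.8$, because $\ln 2.2<0.8$. So the form is bounded.

First replace $S$ by a constant $s$. The kernel is then the convolution kernel
$$
W(x)=W_0e^{-\theta(L-|x|)/2}\mathbf 1_{|x|<L},\qquad L=\ln(1+\nu)<0.8,\quad W_0=\frac{\sqrt{1+\nu}}{2+\nu}\le\frac12 .
$$
Since $(\sin x)/x\ge-1/4$ and $0\le1-e^{-x}\le x$ for $x>0$, for every real $\xi$ we have
$$
\int W(x)\cos(\xi x)\,dx\ge-2W_0\Big(\frac L4+\frac{\theta L^2}4\Big)\ge-0.26 .
$$
As $d_s\ge0.3$, Plancherel's theorem shows that the quadratic form with a constant parameter is at least $0.04\|\Phi\|_2^2$.

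In general, the function $S(e^x/50)$ is $2\eta$-Lipschitz. Partition $\mathbb R$ into intervals $I$ of length $\eta^{-1/2}$. On each of them the parameter varies by at most $2\sqrt\eta$. By (\ref{Lip}) and Schur's test, the value of the quadratic form at $\Phi\mathbf 1_I$ is at least $(0.04-C\sqrt\eta)\|\Phi\mathbf 1_I\|_2^2$. Sum over $I$ and average over the translates of the partition. The result is the quadratic form at $\Phi$ with its integral kernel multiplied by $1-\sqrt\eta\,|x-x'|$. By Schur's test it differs from the original one by at most $C\sqrt\eta\,\|\Phi\|_2^2$. Hence $\ip\phi\phi\ge(0.04-C\sqrt\eta)\|\phi\|_2^2$.
\end{proof}

In the rest of this section $\|\cdot\|$ is the norm given by (\ref{form}). We will use the bound
\be\label{L1inf}
|\ip\phi\psi|\le C\|\phi\|_{L_1}\|\psi\|_{L_\infty}.
\ee
If $\phi$ is supported in $(0,k]$, then $\ip\phi\psi$ depends only on the restriction of $\psi$ to $(0,3k]$.

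\subsection{The directions of the residuals}

Let $\zeta_i$ and $\chi_n$ be the indicator functions of $(i-1,i]$ and $(0,n]$. Put $q_i:=1-S(i/50)\in[-\eta,1)$, $g_0:=0$, and
$$
g_n:=\sum_{i=1}^n(1-q_i^{n-i+1})\zeta_i,\qquad
\xi_k:=g_k-g_{k-1}=\sum_{i=1}^k(1-q_i)q_i^{k-i}\zeta_i ,
$$
with $0^0=1$. The residual $f_m$ will be a multiple of $g_{N+m}$. For $i\le k$ we have $|q_i|\le R_k:=1-k^{-\eta}/2$. Therefore, for all $k$ and $n$,
\be\label{geo}
|g_n|\le2,\qquad\int_0^{3k}|g_n-\chi_n|\le Ck^\eta,\qquad\sum_{l>k^{1/4}}R_k^l\le Ck^{-2}.
\ee

\begin{Lemma}\label{L4}
Let $j>N$, $j-1\le k\le16j$ and $n\ge1$. Write $s=s_j$, $\e=\e_j$, $\beta=\beta(s)$, $q=q_k$. Then $q=1-s+O(\e)$ and
\be\label{gg}
\ip{g_k}{g_n}=F_s(k,n)+O(\e k),
\ee
\be\label{xg}
\ip{\xi_k}{g_n}=P_s(k,n)+\beta E(k,n)+O(\e),
\ee
where $E(k,n):=-q^{n-k+1}$ for $n\ge k$ and $E(k,n):=q^{k-n}$ for $n<k$.
\end{Lemma}

\begin{proof}
The first claim follows from (\ref{var}). Since $3k/50\le j$, relations (\ref{Lip}) and (\ref{var}) give, for $0<u\le k$,
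\be\label{freeze}
|d(u)-d_s|+\int_0^\infty|K(u,v)-K_s(u,v)|\,dv\le C\e\sqrt{j/u}.
\ee
Integrating in $u$, we get $\ip{\chi_k}{\chi_n}=F_s(k,n)+O(\e k)$. By (\ref{L1inf}) and (\ref{geo}), $\ip{g_k}{g_n}=\ip{\chi_k}{\chi_n}+O(k^\eta)$. As $k^{-1/4}=O(\e)$, this proves (\ref{gg}).

Next,
\be\label{expand}
\ip{\xi_k}{g_n}=\sum_{l=0}^{k-1}(1-q_{k-l})q_{k-l}^l\ip{\zeta_{k-l}}{g_n}.
\ee
By (\ref{L1inf}) and (\ref{geo}), the terms with $l>k^{1/4}$ contribute $O(k^{-2})$. Let $l\le k^{1/4}$ and $i=k-l$. Then $|q_i-q|\le Ck^{-3/4}$. Since $rR_k^{r-1}\le(1-R_k)^{-1}$ for integers $r\ge1$,
\be\label{pow}
|q_i^r-q^r|\le Ck^{\eta-3/4},\qquad r=0,1,2,\dots.
\ee
We claim that
\be\label{zg}
\ip{\zeta_i}{g_n}=\beta(1+q)(1-q^{n-i+1})\mathbf 1_{i\le n}+\int_0^nK_s(k,v)\,dv+O(\e).
\ee
The first integral in (\ref{form}) gives the first term, by (\ref{freeze}), (\ref{pow}) and $d_s=\beta(1+q)+O(\e)$. In the double integral, replacing $g_n$ by $\chi_n$ costs $O(k^{\eta-1})$, and replacing $K$ by $K_s$ costs $O(\e)$. Finally, $\int_0^nK_s(u,v)\,dv=\int_0^{n/u}K_s(1,v)\,dv$ changes by $O(k^{-3/4})$ when $u\in(i-1,i]$ is replaced by $k$. This proves (\ref{zg}).

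By (\ref{pow}), we may replace the weights in (\ref{expand}) by $(1-q)q^l$, with total error $O(k^{\eta-1/2})=O(\e)$. Over all $l\ge0$ these weights have sum $1$, and the sum of their moduli is at most $2$. Insert (\ref{zg}) and extend the sum of the main terms to all $l\ge0$, which costs $O(k^{-2})$. Summing geometric series gives
$$
(1+q)\sum_{l\ge\max\{0,k-n\}}(1-q)q^l(1-q^{n-k+l+1})=(1+q)\mathbf 1_{k\le n}+E(k,n),
$$
and (\ref{xg}) follows.
\end{proof}

For $k>N$ let $h_k$ be the component of $\xi_k$ orthogonal to $g_k$:
$$
h_k:=\xi_k-c_kg_k,\qquad c_k:=\ip{\xi_k}{g_k}/\|g_k\|^2 .
$$

\begin{Lemma}\label{L5}
Let $\eta$ be small enough, $N<j\le k\le16j$, and $\beta_j:=\beta(s_j)$. Then
\be\label{hh}
kc_k=1-\beta_j+O(\e_j),\qquad\|h_k\|^2=\beta_js_j+O(\e_j),
\ee
\be\label{hg}
|\ip{h_k}{g_n}|\le\beta_j+C\e_j\quad\text{for all }n\ge1,\ n\ne k-1 .
\ee
\end{Lemma}

\begin{proof}
We keep the notation of Lemma \ref{L4} and take $\kappa$ at $s$. That lemma, the table, and the identity $\beta s=\kappa(1-2\beta)$ give $\|g_k\|^2=k(\kappa+O(\e))$ and
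$$
\ip{\xi_k}{g_k}=(1+\kappa)\beta-\beta q+O(\e)=\kappa(1-\beta)+O(\e).
$$
Since $P_s(k,k)-P_s(k,k-1)=d_s+O(1/k)$, they also give
$$
\|\xi_k\|^2=\ip{\xi_k}{g_k}-\ip{\xi_k}{g_{k-1}}=d_s-2\beta q+O(\e)=\beta s+O(\e).
$$
As $\|h_k\|^2=\|\xi_k\|^2-c_k^2\|g_k\|^2=\|\xi_k\|^2+O(1/k)$, we obtain (\ref{hh}). Consequently,
$$
\ip{h_k}{g_n}=Q_s(k,n)+\beta E(k,n)+O(\e).
$$
For $n=k$ the left side is zero. In the remaining cases $E(k,n)=\pm q^r$ with $r\ge2$. Put $q_-:=\max\{-q,0\}$. Then $q_-\le\eta$, and $q_-\le\delta(j)+C\e$ because $T(j)\le1$. Hence $q^r\ge-q_-^2\ge-C\e$.

If $n\le k-2$, then $Q_s\in[-\beta,0]$ and $E=q^r\in[-C\e,1]$, which gives (\ref{hg}). If $n>k$, then (\ref{Q}) yields
$$
\beta+C\e\ge Q_s-\beta q^r\ge\beta(q-|q|)-C\e\ge-\beta-C\e .
$$
The lemma is proved.
\end{proof}

\begin{Lemma}\label{L6}
If $\eta$ is small enough, then for all $n,k>N$
$$
\|h_n\|^2\ge s_n/4\qquad\text{and}\qquad T(n)|\ip{g_{n-1}}{h_k}|\le\|h_n\|\,\|h_k\| .
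$$
\end{Lemma}

\begin{proof}
The first bound follows from (\ref{hh}), $\beta_n\ge5/16$ and $\e_n\le\eta s_n$. We have
\be\label{step}
g_{n-1}=(1-c_n)g_n-h_n,\qquad\ip{g_{n-1}}{h_n}=-\|h_n\|^2,
\ee
which settles the case $k=n$.

Let $N<j\le k\le16j$. By (\ref{hh}) and (\ref{eps}), $\|h_k\|^2\ge\beta_jT(j)+(\beta_j/\eta-C)\e_j$. For small $\eta$ this implies, with the constant $C$ from (\ref{hg}),
\be\label{margin}
\|h_k\|^2\ge T(j)(\beta_j+C\e_j)^2/\beta_j .
\ee
In particular $\|h_n\|^2\ge T(n)\beta_n$. Suppose that $k\ne n$ and $k\le16n$, and take $j=\min\{k,n\}$. Then $T(n)\le T(j)$ and $\beta_j\le\beta_n$. By (\ref{hg}) and (\ref{margin}),
$$
T(n)|\ip{g_{n-1}}{h_k}|\le\sqrt{T(n)\beta_j}\,\|h_k\|\le\|h_n\|\,\|h_k\| .
$$

Finally, let $k>16n$. In the expansion (\ref{expand}) of $\ip{\xi_k}{g_{n-1}}$ the terms with $l\le k^{1/4}$ vanish, so $\ip{\xi_k}{g_{n-1}}=O(k^{-2})$. By (\ref{gg}) with $j=n$, we have $\ip{g_{n-1}}{g_k}=(n-1)(1+O(\eta))$. By (\ref{hh}) with $j=k$, we have $k|c_k|\le11/16+O(\eta)$. Hence $|\ip{g_{n-1}}{h_k}|\le n/k$ for small $\eta$. On the other hand, $s_k\ge s_n(n/k)^\eta\ge s_nn/k$, and so
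$$
\|h_n\|\,\|h_k\|\ge\frac{s_n}4\sqrt{\frac nk}\ge T(n)\frac nk .
$$
This completes the proof.
\end{proof}

\subsection{The dictionary}

\begin{proof}[Proof of Theorem \ref{Main}, part {\rm(ii)}]
By (\ref{gg}) with $j=N+1$ and $k=N$, for small $\eta$ there is an absolute constant $C_1\ge1$ such that $|\ip{g_N}{g_n}|\le C_1\sqrt N\,\|g_N\|$ for all $n$. Adjoin to our space a unit vector $e$ orthogonal to it, and put
$$
\rho:=\frac1{2C_1\sqrt N},\qquad\psi_\pm:=\rho\frac{g_N}{\|g_N\|}\pm\sqrt{1-\rho^2}\,e,\qquad f:=\frac M2(\psi_++\psi_-).
$$
The unit vectors $\psi_\pm$ and $h_k/\|h_k\|$, $k>N$, have a separable closed span, which we embed isometrically in $H$. Let $\cD$ consist of these vectors and an orthonormal basis of the orthogonal complement of their span. Then
$$
\|f\|_{A_1(\cD)}\le M,\qquad\eta^5/(4C_1)\le\|f\|=\rho M\le1,
$$
and $f$ is a multiple of $g_N$.

Suppose that $f_{m-1}$ is a nonzero multiple of $g_{n-1}$, where $n=N+m$. We have $T(n)=t_m$ and
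$$
t_m|\ip{g_{n-1}}{\psi_\pm}|\le t_m/2\le\sqrt{s_n}/2\le\|h_n\| .
$$
Together with Lemma \ref{L6} and (\ref{step}), this shows that $\varphi_m:=h_n/\|h_n\|$ is an admissible choice at iteration $m$. By (\ref{step}), the new residual $f_m$ is a multiple of $g_n$. By (\ref{gg}), (\ref{hh}) and $\beta s=\kappa\theta$,
$$
\frac{\|f_m\|^2}{\|f_{m-1}\|^2}=1-\frac{\|h_n\|^2}{\|g_{n-1}\|^2}=1-\frac{\theta(s_n)+O(\e_n)}n\ge1-\frac{\theta(t_m)+C\delta(n)}n .
$$
The right side exceeds $1/2$ for small $\eta$. This defines a realization for all $m$. Taking logarithms and using (\ref{sum}) and $N\ge M^2$, we obtain
$$
\ln\frac{\|f_m\|^2}{\|f\|^2}\ge-\sum_{k=1}^m\frac{\theta(t_k)}{k+M^2}-\frac C\eta .
$$
None of the restrictions on $\eta$ involves $\tau$, $M$ or $m$. Fixing $\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
For $M\ge1$ and $J:=\min\{m,\lfloor M^2\rfloor\}$ we have
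$$
\sum_{k=1}^m\frac{\theta(t_k)}{k+M^2}=\sum_{J<k\le m}\frac{\theta(t_k)}k+O(1),\qquad 2\ln M\ge\sum_{k\le J}\frac1k-1 .
$$
Therefore
\be\label{opt}
M^{-\alpha}e_m(\tau,M)\le C\exp\Big(-\frac12\sum_{k\le J}\frac\alpha k-\frac12\sum_{J<k\le m}\frac{\theta(t_k)}k\Big),
\ee
and the two sides have the same order when $M^2=J$. The upper bound follows from (\ref{opt}) and part (i) with $M=\|f\|_{A_1(\cD)}/\|f\|$. Part (ii) gives $\gamma_m^\tau(\alpha,H)\ge cM^{-\alpha}e_m(\tau,M)$ for every $M\ge1$. Take for $M^2$ the largest $k\le m$ with $\theta(t_k)\ge\alpha$, or $M=1$ if there is no such $k$. Since $\theta(t_k)$ is nonincreasing, the lower bound follows.
\end{proof}

\section{Discussion}\label{D}

{\bf Constant weakness.} For $\tau=\{t\}$, Corollary \ref{Cor} reads
$$
\gamma_m^\tau(\alpha,H)\asymp m^{-\min\{\alpha,\theta(t)\}/2}.
$$
Thus the order $m^{-\alpha/2}$, proved in \cite{T2} for $\alpha\le t/(2+t)$, holds exactly when $\alpha\le\theta(t)$. For $t=1$, Theorem \ref{Main} also extends Theorem \ref{TKS} to the endpoint $a=\theta(1)/2$.

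{\bf Weakness tending to zero.} For nonincreasing $\tau$, the WGA converges for all $\cD$ and $f$ if and only if $\sum t_k/k=\infty$ (see \cite{T1}, \cite{LT1}). Corollary \ref{Cor} and (\ref{small}) make this criterion quantitative. If $t_k\downarrow0$, then
$$
\ln\gamma_m^\tau(1,H)=-\Big(\frac14+o(1)\Big)\sum_{k=1}^m\frac{t_k}k+O(1).
$$
The corollary also determines the lower-order factors. For $t_k=(\ln(k+2))^{-1/2}$ and $m\ge2$ it gives
$$
\gamma_m^\tau(1,H)\asymp(\ln m)^{1/8}\exp\Big(-\frac12\sqrt{\ln m}\Big).
$$

{\bf Nonmonotone sequences.} By (\ref{small}) and Theorem \ref{Main}, the bound of Theorem \ref{Arb} has the exact order for every nonincreasing $\tau$ with $\sum t_k^3/k<\infty$. It is not exact for all nonmonotone sequences. Indeed, the general criterion for convergence is
$$
\sum_{s=0}^\infty\Big(2^{-s}\sum_{2^s\le k<2^{s+1}}t_k^2\Big)^{1/2}=\infty
$$
(sufficiency is in \cite{LT1}, necessity in \cite{N}), and it can hold when $\sum t_k/k<\infty$. We have not determined the exact order for nonmonotone $\tau$, nor whether part (i) of Theorem \ref{Main} remains true for them.

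\end{document}
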